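\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\step}[2]{\par\medskip\noindent\textsc{Step #1.} \emph{#2.} }

\title{Debiased Machine Learning for Count Data: Root-$n$ Inference When the Outcome Learner Is Accurate Only on an Unknown Subpopulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Debiased machine learning (DML) gives root-$n$ inference for a treatment effect in the partially linear Poisson model when the nuisance learners are accurate over the whole population. We show that the outcome learner needs to be accurate only on one unknown subpopulation and may be inconsistent elsewhere. Our estimator finds such a subpopulation by minimizing residual dispersion over a class of candidate sets. It is asymptotically normal and tolerates unknown constant overdispersion. For Poisson counts it can be tuned to match the variance of an oracle that knows the subpopulation. With propensity error $\delta$, outcome error $\epsilon$ on the subpopulation, and a candidate class of VC dimension $V\le n^{1-\gamma}$, we prove that the minimax risk has exact order
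\[
n^{-1/2}+\min\big\{\delta\epsilon+\delta(V/n)^{1/4},\ \log\log n/\log n\big\}.
\]
Without a mean--variance relation the order is $n^{-1/2}+\delta$ for $V\ge1$, even if $\epsilon=0$. Finally, if the propensity score is $\alpha$-smooth in dimension $d$ and the outcome nuisance is $\beta$-smooth on one unknown cube, root-$n$ estimation is possible exactly when $\alpha+\min(\beta,d/4)\ge d/2$.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
Counts of clinical events are often compared between two treatments after adjustment for confounders. Zhou, Shepherd and Xiang (2026) study this comparison in a Poisson model with log mean $\theta_0A+g_0(X)$. Their Theorem 1 states that a cross-fitted DML estimator of $\theta_0$ is asymptotically normal at rate $n^{-1/2}$. It requires the learners of $g_0$ and of the propensity score to be uniformly consistent, with $L_2$ errors $o_p(n^{-1/4})$.

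This requirement is global. One group of patients whose baseline rate is too irregular to learn is enough to violate it. Since $\theta_0$ is common to all patients, it would suffice to analyze a group on which $g_0$ has been learned well. The analyst does not know which group that is, and held-out prediction loss mixes the learner's error with outcome noise. For counts, however, the noise variance is tied to the mean, so the two can be separated. We determine how far this weakens the conditions for root-$n$ inference.

\subsection{Literature review}
The score used by Zhou et al.\ (2026) belongs to the doubly robust family of Robins and Rotnitzky (2001). Standard DML arguments (Chernozhukov et al., 2018) therefore relax their conditions to the requirement that the product of the two global errors be $o_p(n^{-1/2})$. We regard that relaxation as known. In the structure-agnostic framework of Balakrishnan et al.\ (2023), Jin et al.\ (2025) show that the product rate is optimal for partially linear regression with binary treatment.

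Improvements on the product rate use further information. Gu et al.\ (2026) and Gu (2026) separate approximation errors from stochastic errors in partially linear regression, and Hu and Simchi-Levi (2026) prove the matching two-learner lower bound. The resulting rate still contains the product of the two global approximation errors. Series and higher-order estimators (Donald and Newey, 1994; Robins et al., 2008; Cattaneo et al., 2018) reach the root-$n$ rate when the global smoothness indices have sum above $d/2$. Dukes et al.\ (2024) allow one inconsistent learner under additional conditions on auxiliary regressions. These approaches use the conditional mean model and do not exploit a mean--variance relation.

Several of our ingredients are classical. Unmodeled heterogeneity appears as overdispersion (Cox, 1983). A known noise variance allows a regression error to be assessed to precision $n^{-1/4}$ (Li, 1989; Baraud, 2004). Crump et al.\ (2009) select a subpopulation to improve overlap, and Armstrong and Koles\'ar (2018) study intervals that allow for worst-case bias. Our lower bounds combine random cellwise perturbations, as in Robins et al.\ (2009), with moment matching for Poisson mixtures, as in Wu and Yang (2016).

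\subsection{Our contribution}
To our knowledge, the following results are new. We
(1) prove root-$n$ asymptotic normality when the outcome learner is accurate only on an unknown subpopulation, recovering the expansion of Zhou et al.\ (2026) as a special case (Theorem~\ref{thm:normal});
(2) give confidence intervals whose coverage requires no accuracy of the outcome learner (Corollary~\ref{cor:ci});
(3) find the minimax risk up to constants, and prove that the gain is unavailable to any method that assumes only the conditional mean model (Theorem~\ref{thm:minimax}); and
(4) find the exact root-$n$ threshold when $g_0$ is smooth only on an unknown cube (Theorem~\ref{thm:smooth}).

\section{Model setup and estimating equations}

\subsection{Partially linear Poisson model}
We observe $n$ independent copies of $W=(Y,A,X)$, with a count $Y$, a treatment $A\in\{0,1\}$ and covariates $X\in\cX\subseteq\mathbb R^d$. Write $\pi_0(X)=\PP(A=1\mid X)$ and $b_0=e^{g_0}$. In the Poisson model, $Y$ given $(A,X)$ is Poisson with mean $\lambda_0=e^{\theta_0A}b_0(X)$. Our normality theorem uses the weaker specification
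\begin{equation}\label{eq:model}
\EE[Y\mid A,X]=\lambda_0,\qquad \Var(Y\mid A,X)=\lambda_0+\phi\lambda_0^2,
\end{equation}
where the constant $\phi\ge0$ is unknown. This includes Poisson counts ($\phi=0$) and negative binomial counts. For $S\subseteq\cX$ we abbreviate $P(S)=\PP(X\in S)$ and $1_S=1\{X\in S\}$.

\subsection{The Neyman orthogonal score function}
Put $w_\theta(\pi)=e^\theta/(1-\pi+\pi e^\theta)$ and $\mu_\theta=\pi w_\theta(\pi)$. The score of Zhou et al.\ (2026) is
\begin{equation}\label{eq:score}
\psi(W;\theta,g,\pi)=(A-\mu_\theta)(Y-e^{\theta A+g})
=w_\theta(\pi)(A-\pi)(Ye^{-\theta A}-e^g),
\end{equation}
where the second equality is checked separately for $A=0$ and $A=1$. Let $\psi_0$ be the score at the true parameters, and define
\[
I(S)=\EE\big[1_S\,\pi_0(1-\pi_0)b_0\,w_{\theta_0}(\pi_0)\big].
\]
When $\phi=0$, direct calculation gives $\EE[1_S\psi_0^2]=-\EE[1_S\partial_\theta\psi_0]=I(S)$. Thus $1/I(S)$ is the asymptotic variance of an oracle that solves the score equation on $S$ with the true nuisance functions.

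\subsection{The dispersion criterion}
Given a fitted baseline $\hat b=e^{\hat g}$, let
\[
f_0=1-A,\qquad f_1=(1-A)Y/\hat b,\qquad f_2=(1-A)Y(Y-1)/\hat b^2.
\]
With $q_j=\EE[1_Sf_j]$, computed with $\hat b$ held fixed, define
\begin{equation}\label{eq:F}
F(S)=\frac{q_0q_2}{q_1^2}+\Big(\frac{q_1}{q_0}-1\Big)^2 .
\end{equation}
Proposition~\ref{prop} shows that $F(S)-(1+\phi)$ is comparable to the squared error of $\hat g$ on $S$. The offset $1+\phi$ is the same for all sets, so minimizing $F$ does not require knowing it.

\section{Estimation procedure}

\subsection{Nuisance parameter estimation and selection}
Fix a countable class $\cS$ of candidate sets that contains $\cX$. Examples are unions of clinical centers, or boxes with rational corners. Also fix a minimum size $\rho\in(0,1]$, a tuning parameter $\kappa=\kappa_n\ge0$, and $\Theta=[-B-1,B+1]$, where $B$ bounds $|\theta_0|$.

Divide the data into a fixed number $K\ge3$ of folds of size $m=n/K$. For each $k$, fold $k$ is the \emph{estimation fold}, the next fold in cyclic order is the \emph{selection fold}, and the remaining folds train arbitrary learners $\hat g,\hat\pi$. We suppress $k$ and write $\hat\psi(\theta)=\psi(W;\theta,\hat g,\hat\pi)$. Averages over the estimation and selection folds are denoted by $\PP_m$ and $\PP'_m$.

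Let $\hat F(S)$ be \eqref{eq:F} with $q_j$ replaced by $\PP'_m[1_Sf_j]$, and set it to $+\infty$ if a denominator vanishes. Let $\theta^\circ$ minimize $|\PP_m'\hat\psi(\theta)|$ over $\Theta$, and put
\[
\hat v_\theta=\hat\pi(1-\hat\pi)\hat b\,w_\theta(\hat\pi),\qquad \hat I(S)=\PP_m'[1_S\hat v_{\theta^\circ}].
\]
The selected subpopulation is
\begin{equation}\label{eq:select}
\hat S\in\operatorname*{arg\,min}\big\{\hat F(S)-\kappa\hat I(S):\ S\in\cS,\ \PP_m'1_S\ge\rho/2\big\}.
\end{equation}
The objective takes finitely many values, and ties are broken by a fixed enumeration of $\cS$. The choice $\kappa=0$ suffices for the rate and for normality. A small positive $\kappa$ favors informative sets among those that fit equally well.

\subsection{Estimating equation and root search}
Let $\Psi(\theta)=\PP_m[1_{\hat S}\hat\psi(\theta)]$, and let $\hat\theta=\hat\theta_k$ minimize $|\Psi|$ over $\Theta$. The cross-fitted estimator is $\bar\theta=K^{-1}\sum_k\hat\theta_k$.

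\subsection{Variance estimator and Wald confidence intervals}
We use the sandwich estimator
\[
\hat\sigma^2=\Psi'(\hat\theta)^{-2}\,\PP_m[1_{\hat S}\hat\psi(\hat\theta)^2].
\]
The Wald interval is $\hat\theta\pm z\hat\sigma/\sqrt m$, where $z$ is the two-sided normal critical value at the nominal level.

\section{Theory}
Write $\|\cdot\|$ for the $L_2(P)$ norm with fitted objects held fixed. The relevant errors are
\[
\delta=\|\hat\pi-\pi_0\|,\qquad \epsilon(S)=\|1_S(\hat g-g_0)\|,\qquad
\epsilon_*=\inf\{\epsilon(S):S\in\cS,\ P(S)\ge\rho\}.
\]
The law of $W$ and the class $\cS$ may change with $n$. Positive constants $c,C$ depend only on the fixed constants in the statement concerned, and may change between occurrences.

\begin{assumption}[Regularity conditions]\label{ass:reg}
For fixed constants $B,B_4$ and $c_0>0$:
\begin{enumerate}[label=(\alph*)]
\item Model \eqref{eq:model} holds with $0\le\phi\le B$, and $\EE[Y^4\mid A,X]\le B_4$.
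\item $|\theta_0|,|g_0|,|\hat g|\le B$, and $\pi_0,\hat\pi\in[c_0,1-c_0]$.
\item The Vapnik--Chervonenkis (VC) dimension of $\cS$ is at most an integer $V=o(n)$.
\end{enumerate}
\end{assumption}

The bounds on the learners can be enforced by clipping. The value $V=0$ corresponds to $\cS=\{\cX\}$.

\begin{assumption}[Quality of the learners]\label{ass:ml}
In each fold,
\[
\delta\cdot\min\big\{\epsilon(\cX),\ \epsilon_*+(V/n)^{1/4}+\kappa^{1/2}\big\}=o_p(n^{-1/2}).
\]
\end{assumption}

\begin{remark}
The first entry of the minimum is the usual product condition. The second is new. For bounded $V$ and $\kappa=0$, it holds if $\delta=o_p(n^{-1/4})$ and $\hat g$ has error $O_p(n^{-1/4})$ on some candidate set of probability at least $\rho$. The constant $\rho$ may be as small as we like, and outside that set $g_0$ and $\hat g$ may be unrelated bounded functions.
\end{remark}

\begin{proposition}[Bias of the score and excess dispersion]\label{prop}
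Under Assumption~\ref{ass:reg}, with the learners held fixed,
\begin{equation}\label{eq:bias}
\EE[\hat\psi(\theta)\mid X]=w_\theta(\hat\pi)\big\{\pi_0(1-\hat\pi)b_0(e^{\theta_0-\theta}-1)+(\pi_0-\hat\pi)(b_0-\hat b)\big\}.
\end{equation}
Moreover, every $S$ with $P(S)\ge\rho/4$ satisfies
\begin{equation}\label{eq:disp}
c\,\epsilon(S)^2\le F(S)-(1+\phi)\le C\,\epsilon(S)^2.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:prop}. Our main theorem and its corollary are proved in Appendix~\ref{app:normal}.

\begin{theorem}[Asymptotic normality under accuracy on an unknown subpopulation]\label{thm:normal}
Let Assumptions~\ref{ass:reg} and~\ref{ass:ml} hold.
\begin{enumerate}[label=(\alph*)]
\item In each fold, $c\le\hat\sigma\le C$ with probability tending to one, and
\[
\sqrt m\,(\hat\theta-\theta_0)/\hat\sigma\xrightarrow{d}N(0,1).
\]
In particular, $\bar\theta-\theta_0=O_p(n^{-1/2})$.
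\item Suppose also that $\phi=0$, $\kappa\to0$ and $(V+1)/n=o(\kappa^2)$. Let $S_n\in\cS$ be nonrandom sets with $P(S_n)\ge\rho$, and suppose that $\delta=o_p(1)$ and $\epsilon(S_n)^2=o_p(\kappa)$ in each fold. Then $\hat\sigma^2\le 1/I(S_n)+o_p(1)$.
\item In the setting of (b), suppose that in each fold and for every $t>0$,
\begin{equation}\label{eq:sep}
P\{x\notin S_n:|\hat g(x)-g_0(x)|\le t\kappa^{1/2}\}=o_p(1).
\end{equation}
Then
\[
\sqrt{nI(S_n)}\,(\bar\theta-\theta_0)=\frac1{\sqrt{nI(S_n)}}\sum_{i=1}^n1_{S_n}(X_i)\psi_0(W_i)+o_p(1)\xrightarrow{d}N(0,1).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{eq:sep} says that $S_n$ is essentially the whole region where $\hat g$ is accurate. It is vacuous for $S_n=\cX$. If the law and the learners satisfy the assumptions of Zhou et al.\ (2026), then Assumption~\ref{ass:reg}(b) holds with probability tending to one for suitable constants. Part (c) applies with $S_n=\cX$, any bounded $V$, and $\kappa=n^{-1/2}\log n$. It gives exactly the expansion in their Theorem 1, where $J_0=-I(\cX)$ and $\sigma_0^2=1/I(\cX)$. Selection thus costs nothing asymptotically when it is unnecessary.
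\end{remark}

\begin{corollary}[Coverage without outcome accuracy]\label{cor:ci}
Let Assumption~\ref{ass:reg} hold, let $(V+1)/n=o(\kappa^2)$, and let $\bar\delta$ be a known sequence with $\PP(\delta\le\bar\delta)\to1$. There is a constant $C_*$, depending only on $B,B_4,c_0,\rho$, such that
\[
\hat\theta\pm\Big[z\hat\sigma/\sqrt m+C_*\bar\delta\big\{(\hat F(\hat S)-1)_++\kappa\big\}^{1/2}\Big]
\]
has asymptotic coverage at least the nominal level. If $\phi=0$, the term added to the Wald half-width is $O_p\{\bar\delta(\epsilon_*+\kappa^{1/2})\}$.
\end{corollary}

We turn to optimality. From here on, fix $B\ge1$, $c_0\le1/9$ and $\rho\le1/4$, and let $B_4$ be at least the fourth moment of a Poisson law with mean $e^{2B}$. For given functions $\hat g,\hat\pi$ and a class $\cS$, let $\mathcal P$ consist of the Poisson laws satisfying Assumption~\ref{ass:reg}(b) with $\delta\le\bar\delta$ and $\epsilon_*\le\bar\epsilon$. Define
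\[
\mathcal R_n=\sup_{\cX,\hat g,\hat\pi,\cS}\ \inf_T\ \sup_{P\in\mathcal P}\EE_P|T-\theta_0|.
\]
Here $T$ ranges over all estimators. The outer supremum is over functions obeying Assumption~\ref{ass:reg}(b) and classes of VC dimension at most $V$.

\begin{theorem}[Minimax risk]\label{thm:minimax}
Fix $\gamma\in(0,1)$. The following hold for all large $n$, uniformly in $\bar\epsilon,\bar\delta\in[0,1]$ and integers $0\le V\le n^{1-\gamma}$.
\begin{enumerate}[label=(\alph*)]
\item In the Poisson model,
\[
\mathcal R_n\asymp\frac1{\sqrt n}+\min\Big\{\bar\delta\bar\epsilon+\bar\delta\Big(\frac Vn\Big)^{1/4},\ \frac{\log\log n}{\log n}\Big\}.
\]
The rate is attained without knowledge of $\bar\epsilon$ or $\bar\delta$.
\item Replace the Poisson laws in $\mathcal P$ by all count laws with conditional mean $\lambda_0$, conditional variance at least $\lambda_0$, and conditional fourth moment at most $B_4$. Then $\mathcal R_n\asymp n^{-1/2}+\bar\delta$ for every $V\ge1$, even if $\bar\epsilon=0$.
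\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. By (a), the root-$n$ rate is attainable exactly when $\bar\delta\{\bar\epsilon+(V/n)^{1/4}\}=O(n^{-1/2})$. So the new condition in Assumption~\ref{ass:ml}, with $\kappa=0$, has the sharp order. For example, take $\bar\delta=\bar\epsilon=n^{-1/4}$ and fixed $V\ge1$. Our estimator has risk $O(n^{-1/2})$, whereas the best possible risk in the conditional mean model has order $n^{-1/4}$.

The same idea applies to smoothness classes. Let $\mathcal C^s$ be the H\"older ball of a fixed radius $L\ge1$: derivatives through order $\lceil s\rceil-1$ are bounded by $L$, and those of top order are H\"older with exponent $s-\lceil s\rceil+1$ and constant $L$. Fix a partition $\mathcal Q$ of $\cX=[0,1]^d$ into at least two congruent cubes. Let $\mathcal H$ consist of the Poisson laws such that $\theta_0,g_0,\pi_0$ obey Assumption~\ref{ass:reg}(b), $\pi_0\in\mathcal C^\alpha$, and $g_0|_S\in\mathcal C^\beta$ for some unknown $S\in\mathcal Q$ with $P(S)\ge\rho$. The law of $X$ is otherwise arbitrary.

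\begin{theorem}[Exact smoothness threshold]\label{thm:smooth}
Let $\alpha,\beta>0$. There is an estimator $T$ with $T-\theta_0=O_p(n^{-1/2})$ uniformly over $\mathcal H$ if and only if
\[
\alpha+\min(\beta,d/4)\ge d/2.
\]
\end{theorem}

Thus, whenever $\alpha\ge d/4$, the classical threshold $\alpha+\beta\ge d/2$ survives when $g_0$ is merely bounded outside one unknown cube. The proof is in Appendix~\ref{app:smooth}.

\section{Conclusion}
The mean--variance relation of count data reveals where an outcome learner is accurate. This allows accuracy on one unknown subpopulation to replace global accuracy, at the additional and unavoidable cost $\delta(V/n)^{1/4}$.

The results have limits. First, the propensity condition remains global. In the lower bound for $\delta(V/n)^{1/4}$, both learners are exact on the good set, so accuracy of both on that set alone cannot give the root-$n$ rate. Second, the gain requires a restriction on the variance, by Theorem~\ref{thm:minimax}(b). Third, Theorem~\ref{thm:smooth} gives a rate but no limit law. Finally, we have not studied finite-sample performance or the cost of computing \eqref{eq:select} over large classes.

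\section*{References}
{\small
\begin{description}[itemsep=0pt,font=\normalfont]
\item Armstrong, T. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.
\item Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Baraud, Y. (2004). Confidence balls in Gaussian regression. \emph{Ann. Statist.} 32.
\item Cattaneo, M., Jansson, M. and Newey, W. (2018). Alternative asymptotics and the partially linear model with many regressors. \emph{Econometric Theory} 34.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21.
\item Cox, D. R. (1983). Some remarks on overdispersion. \emph{Biometrika} 70.
\item Crump, R., Hotz, V. J., Imbens, G. and Mitnik, O. (2009). Dealing with limited overlap in estimation of average treatment effects. \emph{Biometrika} 96.
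\item Donald, S. and Newey, W. (1994). Series estimation of semilinear models. \emph{J. Multivariate Anal.} 50.
\item Dukes, O., Vansteelandt, S. and Whitney, D. (2024). On doubly robust inference for double machine learning in semiparametric regression. \emph{J. Mach. Learn. Res.} 25.
\item Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\item Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\item Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
\item Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\item Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17.
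\item Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
\item Robins, J. and Rotnitzky, A. (2001). Comment on ``Inference for semiparametric models: some questions and an answer.'' \emph{Statist. Sinica} 11.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.
\item van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62.
\item Zhou, N., Shepherd, B. E. and Xiang, Q. (2026). Debiased machine learning for count data: a partially linear Poisson model based on neural networks. arXiv:2610.07500.
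\end{description}}

\appendix
\section*{Appendix}

\section{Proof of the bias and dispersion identities}\label{app:prop}
\begin{proof}[Proof of Proposition~\ref{prop}]
By \eqref{eq:score},
\[
\EE[\hat\psi(\theta)\mid X]=w_\theta(\hat\pi)\big\{\pi_0(1-\hat\pi)(b_0e^{\theta_0-\theta}-\hat b)-(1-\pi_0)\hat\pi(b_0-\hat b)\big\},
\]
which rearranges to \eqref{eq:bias}.

Let $u=b_0/\hat b$, and let $\EE_S$ and $\Var_S$ be conditional on $\{X\in S,A=0\}$. By \eqref{eq:model}, $\EE[Y(Y-1)\mid A=0,X]=(1+\phi)b_0^2$. Hence $q_1/q_0=\EE_Su$ and $q_2/q_0=(1+\phi)\EE_Su^2$, so that
\[
F(S)-(1+\phi)=(1+\phi)\frac{\Var_S(u)}{(\EE_Su)^2}+(\EE_Su-1)^2 .
\]
Since $e^{-2B}\le u\le e^{2B}$, the right side is comparable to
\[
\EE_S(u-1)^2=\EE[1_S(1-\pi_0)(u-1)^2]/q_0.
\]
Now $|u-1|\asymp|\hat g-g_0|$ and $c_0\rho/4\le q_0\le1$, which gives \eqref{eq:disp}.
\end{proof}

\section{Proof of normality and coverage}\label{app:normal}
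We use the following maximal inequality, which follows from Theorems 2.6.4 and 2.14.1 of van der Vaart and Wellner (1996). For a countable class $\cS$ of VC dimension at most $V$ and a fixed square-integrable $f$,
\begin{equation}\label{eq:vc}
\EE\sup_{S\in\cS}|(\PP'_m-P)(1_Sf)|\le C\|f\|\sqrt{(V+1)/m},
\end{equation}
with $C$ universal.

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
\leavevmode
\step{1}{The selected set}
Condition on the training folds, and put
\[
\zeta=\max_{f\in\{1,f_0,f_1,f_2,\hat v_{\theta_0}\}}\ \sup_{S\in\cS}|(\PP'_m-P)(1_Sf)|.
\]
All five functions are bounded by $C(1+Y^2)$. By \eqref{eq:vc}, $\EE\zeta\le C\sqrt{(V+1)/n}\to0$. Replacing one observation by an independent copy changes $\zeta$ by at most $C(1+Y^2+Y'^2)/m$, so the Efron--Stein inequality gives $\Var\zeta\le C/n$. Let $\cE$ be the event that $\zeta$ is below a sufficiently small fixed constant. Chebyshev's inequality gives $\PP(\cE^c)\le C/n$ for large $n$.

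On $\cE$, every $S\in\cS$ with $P(S)\ge\rho$ is feasible in \eqref{eq:select}, and every feasible $S$ has $P(S)\ge\rho/4$. For feasible sets, $q_0$ and $q_1$ are bounded away from zero, so $|\hat F(S)-F(S)|\le C\zeta$. Minimality of $\hat S$ and \eqref{eq:disp} give, for all $S\in\cS$ with $P(S)\ge\rho$,
\begin{equation}\label{eq:basic}
c\,\epsilon(\hat S)^2+\kappa\{\hat I(S)-\hat I(\hat S)\}\le C\epsilon(S)^2+C\zeta .
\end{equation}
Since $0\le\hat I\le C$, it follows that on $\cE$
\begin{equation}\label{eq:epsS}
\epsilon(\hat S)\le\min\big\{\epsilon(\cX),\ C(\epsilon_*+\zeta^{1/2}+\kappa^{1/2})\big\}.
\end{equation}
For $V\ge1$ we have $\EE\zeta^{1/2}\le C(V/n)^{1/4}$, and for $V=0$ we have $\epsilon(\hat S)=\epsilon_*$. Thus Assumption~\ref{ass:ml} implies $R:=\delta\epsilon(\hat S)=o_p(n^{-1/2})$.

\step{2}{An error bound}
Condition also on the selection fold, and work on $\cE$. By \eqref{eq:bias}, the conditional mean of $\Psi$ is
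\[
\bar\Psi(\theta)=a(\theta)(e^{\theta_0-\theta}-1)+r(\theta),
\]
where
\[
a(\theta)=\EE[1_{\hat S}w_\theta(\hat\pi)\pi_0(1-\hat\pi)b_0],\qquad
r(\theta)=\EE[1_{\hat S}w_\theta(\hat\pi)(\pi_0-\hat\pi)(b_0-\hat b)].
\]
On $\Theta$ we have $c\le a\le C$, and $|r|+|r'|\le CR$ by Cauchy--Schwarz. The score and its first two derivatives in $\theta$ are bounded by $C(1+Y)$. Therefore
\[
\xi:=\sup_\Theta|\Psi-\bar\Psi|\le|(\Psi-\bar\Psi)(\theta_0)|+\int_\Theta|\Psi'-\bar\Psi'|
\]
has conditional mean at most $Cn^{-1/2}$. Now
$c|\hat\theta-\theta_0|-CR-\xi\le|\Psi(\hat\theta)|\le|\Psi(\theta_0)|\le CR+\xi$, so
\begin{equation}\label{eq:error}
|\hat\theta-\theta_0|\le C(R+\xi).
\end{equation}
This step uses neither Assumption~\ref{ass:ml} nor the form of the conditional variance.

\step{3}{Studentization}
Work on $\cE\cap\{R\le n^{-1/3}\}$. All conditional probability bounds in this step are uniform over that event. By \eqref{eq:error}, $\hat\theta$ is consistent. With probability tending to one, $\Psi(\theta_0-1)>0>\Psi(\theta_0+1)$, and then $\Psi(\hat\theta)=0$. Chebyshev's inequality gives $\Psi'(\theta_0)=-a(\theta_0)+o_p(1)$, and $\sup_\Theta|\Psi''|=O_p(1)$. The mean value theorem yields
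\begin{equation}\label{eq:linear}
\hat\theta-\theta_0=\{1+o_p(1)\}\Psi(\theta_0)/a(\theta_0).
\end{equation}

Let $s^2$ be the conditional variance of $1_{\hat S}\hat\psi(\theta_0)$. Then $s^2\le C$, and
\[
s^2\ge\EE\big[1_{\hat S}\{A-\hat\pi w_{\theta_0}(\hat\pi)\}^2\Var(Y\mid A,X)\big]\ge c.
\]
The fourth moment bound and the derivative bound give $\PP_m[1_{\hat S}\hat\psi(\hat\theta)^2]=s^2+o_p(1)$. Hence $\hat\sigma=s/a(\theta_0)+o_p(1)$, and
\begin{equation}\label{eq:student}
\frac{\sqrt m(\hat\theta-\theta_0)}{\hat\sigma}=\{1+o_p(1)\}\Big(Z_n+\frac{\sqrt m\,r(\theta_0)}s\Big),
\qquad Z_n=\frac{\sqrt m\{\Psi(\theta_0)-r(\theta_0)\}}s .
\end{equation}
By the Berry--Esseen theorem, the conditional distribution function of $Z_n$ is within $Cm^{-1/2}$ of the standard normal one. Together with $R=o_p(n^{-1/2})$, this proves (a).

\step{4}{The oracle variance}
Under the conditions of (b), $\zeta=o_p(\kappa)$. Taking $S=S_n$ in \eqref{eq:basic} gives $\hat I(\hat S)\ge\hat I(S_n)-o_p(1)$. It also gives $\epsilon(\hat S)^2\le C\kappa$ with probability tending to one.

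Step 2, applied to the selection fold and the set $\cX$, gives $|\theta^\circ-\theta_0|\le C\delta+O_p(n^{-1/2})=o_p(1)$. For every $S\in\cS$,
\[
|\hat I(S)-I(S)|\le C\{|\theta^\circ-\theta_0|+\zeta+\delta+\epsilon(S)\}.
\]
Consequently $I(\hat S)\ge I(S_n)-o_p(1)$. Moreover,
\begin{equation}\label{eq:L2}
\|1_{\hat S}\{\hat\psi(\theta_0)-\psi_0\}\|\le C\{\delta+\epsilon(\hat S)\}=o_p(1),
\end{equation}
and $|a(\theta_0)-I(\hat S)|\le C\delta$. So both $s^2$ and $a(\theta_0)$ equal $I(\hat S)+o_p(1)$. It follows that $\hat\sigma^2=1/I(\hat S)+o_p(1)$, which proves (b).

\step{5}{Cross-fitting}
By \eqref{eq:sep} and Markov's inequality, for every $t>0$,
\[
P(\hat S\setminus S_n)\le o_p(1)+\epsilon(\hat S)^2/(t^2\kappa)\le o_p(1)+C/t^2.
\]
Thus $P(\hat S\setminus S_n)=o_p(1)$. Since $I(S)\asymp P(S)$ and $I(\hat S)\ge I(S_n)-o_p(1)$, also $P(S_n\setminus\hat S)=o_p(1)$. With \eqref{eq:L2}, this gives $\|1_{\hat S}\hat\psi(\theta_0)-1_{S_n}\psi_0\|=o_p(1)$.

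Conditional Chebyshev's inequality and $r(\theta_0)=o_p(n^{-1/2})$ now give $\Psi(\theta_0)=\PP_m[1_{S_n}\psi_0]+o_p(n^{-1/2})$. By \eqref{eq:linear},
\[
\hat\theta-\theta_0=I(S_n)^{-1}\PP_m[1_{S_n}\psi_0]+o_p(n^{-1/2}).
\]
Averaging over the folds and applying Lyapunov's central limit theorem proves (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
On $\cE$, \eqref{eq:disp} and $\phi\ge0$ give $c\,\epsilon(\hat S)^2\le\hat F(\hat S)-1+C\zeta$. Since $\zeta=o_p(\kappa)$, the added half-width is at least $cC_*R$ with probability tending to one.

On $\{R>n^{-1/3}\}$, \eqref{eq:error} gives $|\hat\theta-\theta_0|\le CR$ outside an event of vanishing probability. On $\{R\le n^{-1/3}\}$, \eqref{eq:student}, whose derivation did not use Assumption~\ref{ass:ml}, similarly gives
\[
|\hat\theta-\theta_0|\le\{|Z_n|+o_p(1)\}\hat\sigma/\sqrt m+CR.
\]
Coverage follows for large enough $C_*$ from the conditional normal approximation for $Z_n$. If $\phi=0$, then $\hat F(\hat S)-1\le C\epsilon(\hat S)^2+C\zeta$ on $\cE$, and \eqref{eq:epsS} bounds the width.
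\end{proof}

\section{Proof of the minimax rate}\label{app:minimax}
\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\leavevmode
\step{1}{Upper bounds}
Take $K=3$ and $\kappa=0$. Equations \eqref{eq:epsS} and \eqref{eq:error}, together with $\PP(\cE^c)\le C/n$, give
\begin{equation}\label{eq:risk}
\EE|\hat\theta-\theta_0|\le C\{n^{-1/2}+\bar\delta\bar\epsilon+\bar\delta(V/n)^{1/4}\}.
\end{equation}
Using $\cX$ in place of $\hat S$ in \eqref{eq:error} gives the upper bound in (b).

For the logarithmic term, let $\ell=\lceil\log n/(4\log\log n)\rceil$, $(Y)_\ell=Y(Y-1)\cdots(Y-\ell+1)$, and $M_a=\EE[1\{A=a\}(Y)_\ell]$. In the Poisson model,
\[
M_1=e^{\ell\theta_0}\EE[\pi_0b_0^\ell],\qquad M_0=\EE[(1-\pi_0)b_0^\ell].
\]
Thus $|\log(M_1/M_0)-\ell\theta_0|\le\log(1/c_0)$ and $M_a\ge c_0e^{-2B\ell}$. A Poisson variable with mean $\lambda\le e^{2B}$ satisfies
\[
\EE(Y)_\ell^2=\sum_{j=0}^\ell\binom\ell j^2j!\,\lambda^{2\ell-j}\le\{\lambda(\lambda+\ell)\}^\ell\le(C\ell)^\ell.
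\]
By Chebyshev's inequality, both sample averages $\hat M_a$ lie in $[M_a/2,3M_a/2]$ except with probability $(C\ell)^\ell/n\le n^{-1/2}$. On that event, $\theta_0$ belongs to the interval
\[
\ell^{-1}\log(\hat M_1/\hat M_0)\pm\ell^{-1}\log(3/c_0).
\]
Project $\hat\theta$ onto this interval, when it is defined, and then onto $\Theta$. On the same event the resulting error is at most $\min\{|\hat\theta-\theta_0|,C/\ell\}$. With \eqref{eq:risk}, this proves the upper bound in (a).

\step{2}{Tools for the lower bounds}
Take $X$ uniform on $[0,1]$, $\hat g=0$ and $\hat\pi=1/2$. The parametric submodel $g_0=0$, $\pi_0=1/2$ gives $\mathcal R_n\ge cn^{-1/2}$ by the two-point method.

A \emph{latent law} is a pair $(\nu,\nu')$ of finitely supported probability laws on $(0,\infty)$. It generates a baseline and a propensity score by
\[
b\sim\omega=\frac{\nu+\nu'}2,\qquad \pi(b)=\frac{\nu'(b)}{\nu(b)+\nu'(b)}.
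\]
Given $b$, draw $A\sim\mathrm{Bernoulli}(\pi(b))$ and $Y\sim\mathrm{Poisson}(e^{\theta A}b)$. Call the resulting law of $(A,Y)$ $Q_\theta(\nu,\nu')$. Under it $\PP(A=1)=1/2$, and $b$ has law $\nu$ among controls and law $\nu'$ among the treated.

Fix $\theta$, partition $[0,1]$ into finitely many dyadic intervals, and attach a latent law to each. Refine the partition into $N$ equal dyadic cells, and draw the values of $(b_0,\pi_0)$ independently on each cell from its latent law. This defines a prior on Poisson models. Given covariates lying in distinct cells, the pairs $(A_i,Y_i)$ are independent with the corresponding laws $Q_\theta$. Hence the law of the sample is within $n^2/N$ in total variation of the product law built from the $Q_\theta$. We call the latter the \emph{averaged sample law}. As $N\to\infty$ with $n$ fixed, the squared $L_2$ errors of $\hat g$ and $\hat\pi$ converge in probability to their prior means.

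Suppose two such priors, or finite mixtures of them, have effects $0$ and $\Delta$ and give $\mathcal P$ probability tending to one as $N\to\infty$. Suppose also that their averaged sample laws are within $1/4$ in total variation. For large $N$, conditioning on $\mathcal P$ gives sample laws within $1/2$. Every estimator then errs by at least $\Delta/2$ with probability at least $1/4$ under one of them, so
\begin{equation}\label{eq:lecam}
\mathcal R_n\ge\Delta/8.
\end{equation}

We need two facts about the Poisson mass function $p_\lambda$. First, if two laws $G,G'$ on an interval of length $D$ have equal moments through order $\ell$, then
\begin{equation}\label{eq:match}
\TV\Big(\int p_\lambda\,dG,\int p_\lambda\,dG'\Big)\le D^{\ell+1}/(\ell+1)!.
\end{equation}
Indeed, $\partial_\lambda p_\lambda(y)=p_\lambda(y-1)-p_\lambda(y)$ gives $\sum_y|\partial_\lambda^{\ell+1}p_\lambda(y)|\le2^{\ell+1}$, and Taylor expansion about the midpoint gives \eqref{eq:match}. Second, summing the exponential series gives
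\begin{equation}\label{eq:inner}
\sum_yp_{tb}(y)p_{tb'}(y)/p_t(y)=\exp\{t(b-1)(b'-1)\}.
\end{equation}

\step{3}{The product and logarithmic terms}
Assume $\bar\epsilon\bar\delta>0$ and take $\cS=\{\cX\}$. For a large constant $C_1$ and then a small constant $c_1$, put
\[
\ell=\lceil2\log n/\log\log n\rceil,\quad s=\lceil C_1/\bar\delta\rceil,\quad J=s+6\ell,\quad \Delta=c_1\min(\bar\epsilon\bar\delta,1/\ell).
\]
Then $(J+1)\Delta\le1$. Define baseline values $x_j=e^{j\Delta}$ and weights
\[
z_j=(s+1-|j|)^2\quad(|j|\le s),\qquad z_j=4^{s-|j|}\quad(|j|>s).
\]
Ratios of neighboring weights lie in $[1/4,4]$, and $Z=\sum_{|j|\le J}z_j\ge s^3/3$.

We shift the support by one step while preserving $\ell$ moments. For a polynomial $f$ of degree at most $\ell$, Lagrange interpolation gives coefficients $\gamma_i$, not depending on $f$, with
\[
f(x_{J+1})=\sum_{i=s}^{s+\ell}\gamma_if(x_i),\qquad f(x_{-J})=\sum_{i=-s-\ell}^{-s}\gamma_if(x_i).
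\]
All these nodes satisfy $e^{-1}\Delta|i-j|\le|x_i-x_j|\le e\Delta|i-j|$. Therefore, with $t=|i|-s$,
\[
|\gamma_i|\le\frac{(7e^2\ell)^\ell}{t!(\ell-t)!}\le(14e^3)^\ell\le512^\ell .
\]
Set $z_i'=z_i-z_{J+1}\gamma_i$ at the positive interpolation indices, $z_i'=z_i+z_{-J}\gamma_i$ at the negative ones, and $z'_i=z_i$ elsewhere. Each correction is at most $4^{-6\ell}512^\ell=8^{-\ell}\le z_i/2$ in absolute value. By construction,
\[
\sum_{i=-J+1}^{J+1}z_i'f(x_i)=\sum_{i=-J}^Jz_if(x_i).
\]
Define $\nu(x_j)=z_j/Z$ and $\nu'(x_j)=z'_{j+1}/Z$ for $|j|\le J$. Both are probability laws, and $e^\Delta b$ under $\nu'$ has the same first $\ell$ moments as $b$ under $\nu$. By \eqref{eq:match},
\[
n\TV\{Q_0(\nu,\nu),Q_\Delta(\nu,\nu')\}\le n3^{\ell+1}/(\ell+1)!\to0.
\]

It remains to check membership in $\mathcal P$. We have $|\log b|\le1$ and $1/8\le\nu'/\nu\le6$, so $\pi(b)\in[1/9,6/7]$. Under either latent law,
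\[
\EE(\log b)^2\le C\Delta^2\sum_jj^2z_j/Z\le Cs^2\Delta^2.
\]
The first latent law has $\pi=1/2$. Under the second,
\[
\EE\{\pi(b)-1/2\}^2\le\frac1{8Z}\sum_{|j|\le J}\frac{(z'_{j+1}-z_j)^2}{z_j}\le\frac C{s^2}.
\]
To see the last bound, note that each term with $|j+1|<s$ is at most $9$, because there $z'_{j+1}=z_{j+1}$ and $|\sqrt{z_{j+1}}-\sqrt{z_j}|=1$. Each remaining term is at most $100z_{j+1}$, and these have bounded sum.

Our choices of $C_1$ and $c_1$ make the two expectations at most $\bar\epsilon^2/2$ and $\bar\delta^2/2$. So \eqref{eq:lecam} gives
\begin{equation}\label{eq:lower1}
\mathcal R_n\ge c\min(\bar\epsilon\bar\delta,\log\log n/\log n).
\end{equation}

\step{4}{Hiding a change of effect}
Fix an integer $\ell\ge1$, now independent of $n$, and let $0<\eta\le1/4$. Let $\bar\nu$ be uniform on $\{1+\eta i/\ell:1\le|i|\le\ell\}$, let $\iota$ be the point mass at $1$, and put $\nu=(\iota+\bar\nu)/2$. Let $L_b$ be the Lagrange basis polynomials for the support of $\nu$. For $|\tau|\le\eta$, define
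\[
\nu^\tau(b)=\sum_{b'}\nu(b')L_b(e^\tau b').
\]
Then $\sum_b\nu^\tau(b)f(b)=\sum_b\nu(b)f(e^\tau b)$ for polynomials $f$ of degree at most $2\ell$. Each $L_b(x)$ is a fixed polynomial in $(x-1)/\eta$, so $|\nu^\tau-\nu|\le C_\ell|\tau|/\eta$. For small $|\tau|/\eta$, therefore, $\nu^\tau$ is a probability law, and the latent law $(\nu,\nu^\tau)$ satisfies
\begin{equation}\label{eq:small}
|\omega(b)-\nu(b)|+|\pi(b)-1/2|\le C_\ell|\tau|/\eta .
\end{equation}
For $|\theta|\le\eta$, \eqref{eq:match} gives
\begin{equation}\label{eq:hide}
\TV\{Q_\theta(\nu,\nu^\tau),Q_{\theta+\tau}(\nu,\nu)\}\le C_\ell\eta^{2\ell+1}.
\end{equation}
Since $\nu$ has mean one, independent $b,b'\sim\nu$ also satisfy, for $t>0$,
\begin{equation}\label{eq:fourth}
\EE e^{t(b-1)(b'-1)}-1\le t^2\eta^4e^{t\eta^2}/2.
\end{equation}

\step{5}{The selection term}
Assume $V\ge1$ and $\bar\delta>0$. Use Step 4 with $\ell=\lceil2/\gamma\rceil$ and $\eta=c_2(V/n)^{1/4}$, and put $\Delta=c_3\bar\delta\eta$, for small constants $c_2,c_3$.

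Let $H_0,H_1$ be the two halves of $[0,1]$. For $u=1,\dots,M=2^{V-1}$, let $E_u$ be the set where binary digit $u+1$ equals one. Let $\cS$ consist of $\cX$ and the sets $H_j\cap E_u$, each of which has probability $1/4$. It has $2^V+1<2^{V+1}$ members, so its VC dimension is at most $V$.

Under hypothesis $j\in\{0,1\}$, set $\theta_0=j\Delta$ and $\tau=(1-2j)\Delta$, and draw $u$ uniformly. Use the latent laws
\[
(\iota,\iota)\ \text{on }H_j\cap E_u,\qquad
(\bar\nu,\bar\nu)\ \text{on }H_j\setminus E_u,\qquad
(\nu,\nu^\tau)\ \text{on }H_{1-j}.
\]
Both learners are exact on $H_j\cap E_u$. By \eqref{eq:small}, every resulting law belongs to $\mathcal P$ if $c_3$ is small.

Let $P_*$ have uniform $X$ and conditional law $Q_{i\Delta}(\nu,\nu)$ on $H_i$, for $i=0,1$. By \eqref{eq:hide}, replacing the conditional law on $H_{1-j}$ by that of $P_*$ changes the averaged sample law by at most $Cn\eta^{2\ell+1}\to0$. Call the resulting one-observation law $P_{j,u}$. Since $\nu=(\iota+\bar\nu)/2$,
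\[
\frac{dP_{j,u}}{dP_*}=1+\varsigma_uf,\qquad \varsigma_u=2\cdot1_{E_u}-1,\qquad
f=1_{H_j}\Big\{\frac{dQ_{j\Delta}(\iota,\iota)}{dQ_{j\Delta}(\nu,\nu)}-1\Big\}.
\]
Under $P_*$, the $\varsigma_u$ are independent fair signs and are independent of $f$. Because $Q_{j\Delta}(\nu,\nu)\ge Q_{j\Delta}(\iota,\iota)/2$, equations \eqref{eq:inner} and \eqref{eq:fourth} give
\[
\EE_*f^2\le\chi^2\{Q_{j\Delta}(\nu,\nu)\,\|\,Q_{j\Delta}(\iota,\iota)\}\le C\eta^4.
\]
Consequently,
\[
\chi^2\Big(\frac1M\sum_uP_{j,u}^{\otimes n}\,\Big\|\,P_*^{\otimes n}\Big)
=\frac{(1+\EE_*f^2)^n-1}M\le2^{1-V}(e^{Cc_2^4V}-1).
\]
For small $c_2$ this is at most $1/100$ for all $V\ge1$. Both averaged sample laws are then within $1/20+o(1)$ of $P_*^{\otimes n}$ in total variation, and \eqref{eq:lecam} gives $\mathcal R_n\ge c\bar\delta(V/n)^{1/4}$. The maximum of this bound, \eqref{eq:lower1} and $cn^{-1/2}$ dominates a constant multiple of the rate in (a).

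\step{6}{Unrestricted overdispersion}
In Step 2, replace $\mathrm{Poisson}(\lambda)$ by the law that is $\mathrm{Poisson}(4)$ with probability $\lambda/4$ and zero otherwise. For $\lambda\le4$ it has mean $\lambda$, variance $\lambda+\lambda(4-\lambda)\ge\lambda$, and fourth moment at most $B_4$. Its mass function is affine in $\lambda$.

Take $\cS=\{\cX,H_0,H_1\}$, which has VC dimension one, and $\Delta=c\bar\delta$ with $c$ small. Let $\nu$ be uniform on $\{1/2,3/2\}$. Let $\nu^\tau$ give the points $1\pm1/2$ masses $1/2\pm(e^\tau-1)$, so that its mean is $e^\tau$. Under hypothesis $j$, set $\theta_0=j\Delta$, and use $(\iota,\iota)$ on $H_j$ and $(\nu,\nu^{(1-2j)\Delta})$ on $H_{1-j}$. Then $\epsilon_*=0$ and $\delta\le\bar\delta$.

Under both hypotheses, the averaged mean of $Y$ given $A$ on $H_i$ is $e^{i\Delta A}$. By affinity the two averaged sample laws coincide. Thus \eqref{eq:lecam} gives $\mathcal R_n\ge c\bar\delta$, which completes (b).
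\end{proof}

\section{Proof of the smoothness threshold}\label{app:smooth}
\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
\leavevmode
\step{1}{The estimator}
We add a dispersion statistic to the residual projections of series estimation (Donald and Newey, 1994; Cattaneo et al., 2018). Refine $\mathcal Q$ into cubes of side $h\asymp n^{-1/d}$, chosen so that the piecewise polynomials of degree at most $\lceil\max(\alpha,\beta)\rceil$ have dimension at most $\rho n/4$.

Identify variables and functions with their vectors of sample values, multiply vectors entrywise, and write $\|v\|_n^2=v^\top v/n$. For $S\in\mathcal Q$, let $R_S$ be the orthogonal projection onto the vectors that vanish off $\{i:X_i\in S\}$ and are orthogonal to all the piecewise polynomials. Let $S_0$ be a cube with $P(S_0)\ge\rho$ on which $g_0$ is smooth. Then $b_0$ is also $\beta$-smooth on $S_0$, and Taylor approximation gives a known constant $C_2$ such that
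\begin{equation}\label{eq:approx}
\|R_S\pi_0\|_n\le C_2h^\alpha\quad(S\in\mathcal Q),\qquad \|R_{S_0}b_0\|_n\le C_2h^\beta .
\end{equation}
With $Z_\theta=Ye^{-\theta A}$, define
\[
\Psi_S(\theta)=\frac{A^\top R_SZ_\theta}n,\qquad
D_S(\theta)=\|R_SZ_\theta\|_n^2-\frac1n\sum_i(R_S)_{ii}Y_ie^{-2\theta A_i}.
\]
Let $T$ minimize over $\Theta$ the continuous function
\[
G(\theta)=\max_{S\in\mathcal Q}\big\{|\Psi_S(\theta)|-C_2h^\alpha D_S(\theta)_+^{1/2}\big\}.
\]

\step{2}{Sufficiency}
If $(u_i,v_i)$ are independent pairs with bounded fourth moments and $R$ is a fixed orthogonal projection, then $\Var(u^\top Rv)\le Cn$. Indeed, after centering, the linear terms have variance at most $Cn$ because $R$ is a contraction. The bilinear term has variance at most $C\sum_{ij}R_{ij}^2\le Cn$.

Both $\Psi_S$ and $D_S$ are polynomials of degree at most two in $e^{-\theta}$. Their coefficients are built from such forms and from sums of independent variables. Condition on the covariates for $\Psi_S$, and on the covariates and treatments for $D_S$. Uniformly in $\theta$, $S$ and the law, we obtain
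\begin{align*}
\Psi_S(\theta)&=\pi_0^\top R_Sb_0/n+(e^{\theta_0-\theta}-1)a_S+O_p(n^{-1/2}),\\
D_S(\theta)&=\|R_S\{b_0+(e^{\theta_0-\theta}-1)Ab_0\}\|_n^2+O_p(n^{-1/2}).
\end{align*}
The second line uses $\Var(Y\mid A,X)=\EE[Y\mid A,X]$. In the first,
\[
na_S=\sum_i(R_S)_{ii}\{\pi_0(1-\pi_0)b_0\}(X_i)+\pi_0^\top R_S(\pi_0b_0).
\]
With probability tending to one, $S_0$ contains at least $\rho n/2$ observations. Then $\operatorname{tr}R_{S_0}\ge\rho n/4$, and $a_{S_0}\ge c-Ch^\alpha$ by \eqref{eq:approx}.

Since $|\pi_0^\top R_Sb_0|/n\le C_2h^\alpha\|R_Sb_0\|_n$ for every $S$, the two expansions give
\[
G(\theta_0)\le O_p(n^{-1/2}+h^\alpha n^{-1/4}).
\]
Keeping only $S_0$ in the maximum gives, uniformly in $\theta$,
\[
G(\theta)\ge(c-Ch^\alpha)|\theta-\theta_0|-O_p(n^{-1/2}+h^{\alpha+\beta}+h^\alpha n^{-1/4}).
\]
From $G(T)\le G(\theta_0)$ we conclude that
\[
T-\theta_0=O_p\big(n^{-1/2}+n^{-(\alpha+\beta)/d}+n^{-\alpha/d-1/4}\big),
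\]
which proves sufficiency.

\step{3}{Two hypotheses below the threshold}
Suppose $\alpha+\min(\beta,d/4)<d/2$. Fix any $t_0>0$, and put $\Delta=t_0n^{-1/2}$ and $N=\lceil n\log n\rceil$. There are two cases.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha<d/4$, take $\eta=c_4n^{-1/4}$, with $c_4$ a small absolute constant.
\item If $\alpha\ge d/4$, then $\alpha+\beta<d/2$. Take $\eta=n^{-q}$ with $\beta/d<q<1/2-\alpha/d$.
\end{enumerate}
In both cases $\varrho=\Delta/\eta$ satisfies $\varrho=O(n^{-1/4})$ and $\varrho=o(N^{-\alpha/d})$. In case (ii), also $\eta=o(N^{-\beta/d})$. Take $\nu$ and $\nu^\tau$ from Step 4 of Appendix~\ref{app:minimax}, with $\ell$ fixed so that $n\eta^{2\ell+1}\to0$.

Choose two cubes $H_0,H_1\in\mathcal Q$. Let $X$ be uniform on $2N$ points, with $N$ in the interior of each cube and mutual distances at least $cN^{-1/d}$. Under hypothesis $j$, set $\theta_0=j\Delta$ and draw $(b_0,\pi_0)$ independently at the points. On $H_{1-j}$ use the latent law $(\nu,\nu^{(1-2j)\Delta})$. On $H_j$ use $(\iota,\iota)$ in case (i) and $(\nu,\nu)$ in case (ii).

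Extend $\pi_0-1/2$ and $g_0$ by disjoint smooth bumps of radius comparable to $N^{-1/d}$. By \eqref{eq:small} and the bounds on $\varrho$ and $\eta$, we have $\pi_0\in\mathcal C^\alpha$ and $g_0|_{H_j}\in\mathcal C^\beta$ for large $n$. So both priors are supported on $\mathcal H$.

\step{4}{Necessity}
Compare each hypothesis with the reference experiment that uses effect $i\Delta$ and latent law $(\nu,\nu)$ at the points of $H_i$. Given the covariates, all three sample laws factor over the points. The squared Hellinger distance $\mathsf H^2$ is subadditive over products, is at most $\min(2\TV,\chi^2)$, and satisfies $\TV\le\mathsf H$. Consider hypothesis $j$ and a point carrying $r\ge1$ observations.

If the point lies in $H_j$, its contribution is zero in case (ii). In case (i), apply \eqref{eq:inner} and \eqref{eq:fourth} given the treatments, with $t=\sum_{i\le r}e^{j\Delta A_i}\le2r$. The contribution is at most $C_3^r\eta^4$, with $C_3$ absolute.

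If the point lies in $H_{1-j}$ and $r=1$, the contribution is at most $C\eta^{2\ell+1}$ by \eqref{eq:hide}.

Now let the point lie in $H_{1-j}$, with $r\ge2$. First change the effect under the hypothesis from $j\Delta$ to $(1-j)\Delta$. By convexity and the bound $\mathsf H^2(p_\lambda,p_{\lambda'})\le(\sqrt\lambda-\sqrt{\lambda'})^2$, this costs at most $Cr\Delta^2$. For $a\in\{0,1\}^r$, let $f_b(y)$ be the product Poisson mass function with means $be^{(1-j)\Delta a_i}$. The changed hypothesis and the reference differ at $(a,y)$ by $\sum_b\Gamma_bf_b(y)$, where
\[
\Gamma_b=\omega(b)\prod_{i\le r}\pi(b)^{a_i}\{1-\pi(b)\}^{1-a_i}-2^{-r}\nu(b).
\]
By \eqref{eq:small}, $|\Gamma_b|\le Cr\varrho$. Since $\sum_b\omega(b)\pi(b)=1/2$, Taylor expansion about $\pi=1/2$ gives $|\sum_b\Gamma_b|\le Cr^2\varrho^2$. Write
\[
\sum_b\Gamma_bf_b=\sum_b\Gamma_b(f_b-f_1)+f_1\sum_b\Gamma_b .
\]
The reference mass is at least $2^{-r-1}f_1(y)$, and \eqref{eq:inner} gives $\sum_y(f_b-f_1)^2/f_1\le e^{2r\eta^2}-1\le C^r\eta^2$. Summing over $a$ and $y$ bounds the $\chi^2$ divergence by $C^r(\varrho^2\eta^2+\varrho^4)$. The point therefore contributes at most $C^r(\Delta^2+\varrho^4)$.

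The expected number of points carrying $r$ observations is at most $n(n/N)^{r-1}/r!$. Hence the squared Hellinger distance from either hypothesis to the reference is at most
\[
e^{C_3}c_4^4+Cn\eta^{2\ell+1}+C\frac{n^2}N(\Delta^2+\varrho^4)=e^{C_3}c_4^4+o(1),
\]
where the first term is needed only in case (i). For small $c_4$ and large $n$, the two hypotheses are within $1/2$ in total variation. Thus
\[
\liminf_n\ \inf_T\ \sup_{P\in\mathcal H}\PP\big(\sqrt n\,|T-\theta_0|\ge t_0/2\big)\ge1/4 .
\]
Since $t_0$ was arbitrary, no estimator is uniformly root-$n$ consistent.
\end{proof}

\end{document}
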